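\documentclass[a4paper,11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the number of spatial signs needed to generate a normal sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an elliptical distribution in dimension $p\ge2$ with known center, no atom at the center, unknown nonsingular shape matrix and unknown radial law. We show that the spatial signs of a random number of observations can be transformed, without any error, into $n$ independent normal vectors with the same shape, up to a common scale factor. For $n\ge2$, no bounded number of observations suffices. For fixed $p$ and $n\to\infty$, the least expected number is asymptotically $\rho_p n$, where $\rho_p\le2$ is given by a variational formula. If a fixed error in total variation is tolerated, the number required has order $n+\sqrt{np}$, uniformly in $n,p\ge2$, and $O(n)$ signs suffice in any dimension when the condition number is bounded.
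\end{abstract}

\section{Introduction}

Let $X^{(1)},X^{(2)},\ldots$ be independent copies of a random vector $X$ in $\R^p$, $p\ge2$, with elliptical distribution $F$. Thus
\begin{equation}\label{eq:model}
 X=ARU+\mu,
\end{equation}
with $U$ uniform on the unit sphere and $R$ independent of $U$. We assume throughout that $R>0$ and that the shape matrix $V=AA^\top$, which matters only up to a positive factor, is nonsingular. No moments are assumed. The center is taken to be known, $\mu=0$; the unknown center is discussed in Section~\ref{sec:app}. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $s(x)=x/|x|$ for the spatial sign of either.

The law of $s(X)$ depends on $V$ but not on $R$. Let $\lambda_1\ge\ldots\ge\lambda_p$ be the eigenvalues of $V_0=V/\tr V$. \citet{DTV} proved that the eigenvalues of the spatial sign covariance matrix $E\{s(X)s(X)^\top\}$ are
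\begin{equation}\label{eq:delta}
 \delta_i=\frac{\lambda_i}{2}\int_0^\infty\frac{dx}{(1+\lambda_ix)\prod_{j=1}^p(1+\lambda_jx)^{1/2}},\qquad 1\le i\le p,
\end{equation}
and that they determine $V_0$. They proposed to use signs for the analyses of dependence that are customary under normality, and for problems with more variables than observations. Their proofs exploit that, when computing with signs, one may pick the radial law at will. We ask whether the statistician can do the same with the data: can the signs be turned into a normal sample? Multiplying $s(X)$ by $\{\chi^2_p/s(X)^\top V^{-1}s(X)\}^{1/2}$ does so, but requires $V$.

A \emph{rule} reads the observations one at a time, may use external randomization, stops after an almost surely finite number $N$ of them, and returns a nonzero $n\times p$ matrix $\Y$. It does not know $F$. Its \emph{error} at $F$ is the total variation distance
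\[
 d_{TV}\{s(\Y),s(\Z)\},
\]
where $\Z$ has $n$ independent $N_p(0,V)$ rows. Here the sign is applied to the whole matrix, so only one common scale factor is disregarded. A rule is \emph{exact} if its error is zero at every $F$. The least maximal error for a fixed $N$ is a deficiency in the sense of \citet{LeCam}.

So far, elliptical and normal samples have mostly been compared one statistic or one task at a time. In fixed dimension, the M-estimator of \citet{Tyler87a} has efficiency $p/(p+2)$ relative to the normal sample covariance matrix. For growing dimension, \citet{ZCS} showed that the two are close in spectral norm, and \citet{FM} and \citet{LR} obtained error bounds of nearly and of precisely the normal order. All this needs more observations than variables. Other results concern principal components \citep{HL}, correlations \citep{DFV} and contaminated samples \citep{Novikov}; see \citet{Feng} for a recent survey. Approximate transformations between other models were constructed by \citet{Axelrod} and \citet{LBP}. Exact transformations are rare at fixed sample size \citep{Torgersen}, but with a random sample size they are familiar from coin tossing, as Bernoulli factories \citep{KO,NP}. We know of no published exact rule for the present problem, and of no published determination of the sample size needed by an approximate one in all dimensions. Both are given below. All proofs are in the Appendix.

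\section{On the number of spatial signs needed}

Let $\Pp$ be the set of positive definite $p\times p$ matrices with determinant one. For $T\in\Pp$ put
\begin{equation}\label{eq:rho}
 g(T)=\frac p2\log\frac{\tr T}{p},\qquad h(T)=\frac p2E\log(U^\top TU),\qquad
 \rho_p=\sup_{T\in\Pp,\,T\ne I}\frac{g(T)}{h(T)}.
\end{equation}
The numbers $g(T)$ and $h(T)$ are the Kullback--Leibler divergences between the shapes $I$ and $T^{-1}$ for a normal observation, minimized over its scale, and for a spatial sign, respectively.

\begin{theorem}\label{th:exact}
For all $p\ge2$ and $n\ge1$ there is an exact rule that uses only the spatial signs of the observations. Its sample size $N$ has a finite mean and a distribution that does not depend on $F$. The rules can be chosen such that $E(N)/n\to\rho_p$ as $n\to\infty$ with $p$ fixed.
\end{theorem}

The construction starts from the fact that a Wishart matrix with $n$ degrees of freedom is a Wishart matrix with many more degrees of freedom, perturbed by matrix beta noise. We show that, with probability close to one, the error of Tyler's estimator can be absorbed into this noise. With the remaining probability the rule calls itself to obtain the larger Wishart matrix.

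The random sample size cannot be avoided and the constant cannot be improved, even by rules that also use the lengths of the observations.

\begin{theorem}\label{th:converse}
Let $p\ge2$ be fixed.
\begin{enumerate}
\item[(a)] If $n\ge2$, there is no exact rule with bounded $N$.
\item[(b)] Every sequence of exact rules satisfies $\liminf_{n\to\infty}\sup_FE_F(N)/n\ge\rho_p$.
\end{enumerate}
\end{theorem}

Up to the factor $p/2$, the eigenvalues (\ref{eq:delta}) form the gradient of $h$ in logarithmic coordinates. This yields the upper bound in the next assertion.

\begin{proposition}\label{pr:rho}
We have $1+2/p\le\rho_p\le2$, and in particular $\rho_2=2$. Moreover, with $Z_1$ standard normal,
\[
 \lim_{p\to\infty}\rho_p=\sup_{t>0}\frac{\log(1+t)}{E\log(1+tZ_1^2)}>1.
\]
\end{proposition}

Numerically, the limit is about $1.39$. The efficiency of Tyler's estimator would suggest the constant $1+2/p$, which is the limit of $g/h$ at $I$. An exact rule must reproduce large deviations as well, and for large $p$ these are more expensive.

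We now fix the sample size, tolerate an error, and let $p$ be arbitrary. The answer depends on the eigenvalues through $r(V)=1/\sum_j\lambda_j^2\in[1,p]$.

\begin{theorem}\label{th:approx}
Let $n,p\ge2$, $m\ge1$, $1\le r\le p/2$, and
\[
 \varepsilon^2=\frac nm\left\{1+\frac{p}{\max(m,r)}\right\}.
\]
\begin{enumerate}
\item[(a)] There is a rule using $m$ spatial signs whose error is at most $C\varepsilon$ at every $F$ with $r(V)\ge r$. The constant $C$ is absolute.
\item[(b)] Along any sequence of $(m,n,p,r)$ with $\varepsilon\to\infty$, and for any rules using $m$ observations, the supremum of the error over the multivariate Cauchy distributions with $r(V)\ge r$ tends to one.
\end{enumerate}
\end{theorem}

Hence, for any $\alpha\in(0,1)$, the least sample size that guarantees an error of at most $\alpha$ whenever $r(V)\ge r$ is
\[
 n+\min\{\sqrt{np},\,np/r\},
\]
up to factors depending only on $\alpha$. The choice $r=1$ puts no restriction on $V$ and gives $n+\sqrt{np}$, which can be far smaller than $p$.

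\section{Applications}\label{sec:app}

A statistic that is unchanged when the whole sample is rescaled has precisely its normal-theory distribution when computed from the output of an exact rule. This holds at every $n$, under hypotheses and alternatives alike. It covers ordinary, partial, multiple and canonical correlations, regression coefficients, principal components, proportions of explained variance, and likelihood ratio tests in graphical models. Whatever the loss, the risk function of such a procedure at $n$ normal observations is therefore attainable simultaneously under all radial laws. For fixed $p$, this costs at most $\{2+o(1)\}n$ observations on average.

Theorem~\ref{th:approx} addresses the case of more variables than observations. If the condition number of $V$ is at most $K\ge2$, then $r(V)\ge p/K$. Any scale invariant procedure that succeeds with probability $1-\alpha$ on $n$ normal observations then yields one that succeeds with probability $1-2\alpha$ on $CKn/\alpha^2$ spatial signs, however large $p$ is. On such classes, and at a fixed confidence level, normal sample size bounds for sparse principal components, for sparse or banded shape matrices, for graph selection and for sphericity testing carry over to all elliptical distributions, without further logarithmic factors and without a separate analysis of each method. When $r\ge m$, the rule does not even estimate $V$. It returns random linear combinations of the signs, with coefficients drawn independently of the data.

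If $\mu$ is unknown, the rules may be applied to the differences $X^{(2i)}-X^{(2i-1)}$. These are independent and elliptical with center zero and shape $V$, so the sample size doubles. We do not claim that $2\rho_p$ is then the optimal constant. If $\mu$ is known, Theorems~\ref{th:exact} and \ref{th:approx}(a) remain true when $R$ depends on $U$, as in the generalized elliptical model \citep{Frahm}, since only signs are used.

The rules are randomized and serve to compare the two models. They are not designed to resist outliers, and we make no claim about the running time of the exact rule. How the expected sample size of the best exact rule behaves when $p$ grows with $n$ remains open.

\appendix
\section{Proofs}

Symbols introduced in a proof are local to it. The positive constants $c,C$ may change from line to line. They are absolute, except in the material on Theorems~\ref{th:exact} and \ref{th:converse}, where they may depend on $p$ and on the other parameters held fixed. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_q$ for the $L^q$ norm, and $Z$ for a standard normal vector in $\R^p$, with $U=s(Z)$.

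If $D$ is symmetric with trace zero, then $pU^\top DU=E(Z^\top DZ\mid U)$. Jensen's inequality and the equivalence of moments of normal quadratic forms give
\begin{equation}\label{eq:qf}
 \|pU^\top DU\|_q\le C_q|D|,\qquad q\ge1.
\end{equation}
For $T\in\Pp$, let $\lambda_1\ge\ldots\ge\lambda_p$ be the eigenvalues of $T/\tr T$, and let $e_j=p\lambda_j-1$, so that $\sum_je_j=0$. Since $\psi(x)=x-\log(1+x)\ge x^2/\{2\max(1,1+x)\}$,
\begin{equation}\label{eq:g}
 g(T)=\frac12\sum_j\psi(e_j)\ge\frac{1}{4p\lambda_1}\sum_je_j^2\ge\frac1{4p}\sum_je_j^2.
\end{equation}
For symmetric $H$ with trace zero, Taylor expansion and $E(U^\top HU)^2=2|H|^2/\{p(p+2)\}$ yield, for fixed $p$,
\begin{equation}\label{eq:taylor}
 g(e^H)=\frac{|H|^2}{4}+O(|H|^3),\qquad h(e^H)=\frac{p}{p+2}\frac{|H|^2}{4}+O(|H|^3).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{pr:rho}]
Let $i<j$ and $a=\lambda_i+\lambda_j$. By (\ref{eq:delta}),
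\begin{align*}
 \delta_i-\delta_j&=\frac{\lambda_i-\lambda_j}{2}\int_0^\infty\frac{dx}{(1+\lambda_ix)(1+\lambda_jx)\prod_k(1+\lambda_kx)^{1/2}}\\
 &\ge(\lambda_i-\lambda_j)\int_0^\infty\frac{e^{-(1-a)y}}{(1+ay)^3}\,dy.
\end{align*}
The last integrand is convex in $a$. At $a=1$, it integrates to $1/2$, and its derivative $y(1+y)^{-3}-3y(1+y)^{-4}$ integrates to zero. Hence $\delta_i-\delta_j\ge(\lambda_i-\lambda_j)/2$. Now let $T=e^{tH}$, $t\ge0$, where $H$ has eigenvalues $\theta_1\ge\ldots\ge\theta_p$ with sum zero. Then
\[
 \frac{d}{dt}\{h(T)-g(T)/2\}=\frac p2\sum_j(\delta_j-\lambda_j/2)\theta_j\ge0
\]
by Chebyshev's sum inequality. Thus $h\ge g/2$ and $\rho_p\le2$. The bound $\rho_p\ge1+2/p$ follows from (\ref{eq:taylor}).

For the limit, put $Q=p\sum_j\lambda_jU_j^2$, $u=-E\log Q$ and $v=-p^{-1}\sum_j\log(p\lambda_j)$. Then $h/g=1-u/v$. Substituting $w=1/(1+t)$, we must show that
\begin{equation}\label{eq:limit}
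 \sup_{T\ne I}\frac uv\ \longrightarrow\ \sup_{0<w<1}\frac{E\log\{w+(1-w)Z_1^2\}}{\log w}.
\end{equation}
Take any sequence of matrices with $p\to\infty$. Passing to a subsequence, assume $\lambda_j\to w_j$ for each $j$, and let $w=1-\sum_jw_j$. As $\sum_{j>k}\lambda_j^2\le1/k$, the variable $Q$ converges in law to $w+\sum_jw_jZ_j^2$. Its logarithm is bounded in $L^2$, because $EQ=1$ and $EQ^{-1/4}\le E|Z_1|^{-1/2}$ by Jensen's inequality. Therefore, by concavity,
\[
 \lim u=-E\log\Big(w+\sum_jw_jZ_j^2\Big)\le-E\log\{w+(1-w)Z_1^2\}.
\]
Applying the arithmetic-geometric mean inequality to $\lambda_{k+1},\ldots,\lambda_p$ and then letting $k\to\infty$ gives $\liminf v\ge-\log w$. This bounds $\limsup u/v$ as required if $0<w<1$, and shows $u/v\to0$ if $w=0$. If $w=1$, then $\lambda_1\to0$, and by (\ref{eq:qf}) and (\ref{eq:g}),
\[
 u=E\psi(Q-1)\le CE\{(Q-1)^2(1+|\log Q|)\}\le Cp^{-2}\sum_je_j^2\le C\lambda_1v.
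\]
So again $u/v\to0$. Finally, $\lambda_1=1-w$ and $\lambda_2=\ldots=\lambda_p$ give equality in both limits. This proves (\ref{eq:limit}). The limit of $\rho_p$ exceeds one by Jensen's inequality.
\end{proof}

We turn to the exact rule, and normalize $V$ to lie in $\Pp$. Call a function or a distribution on $\Pp$ \emph{invariant} if it is unchanged by orthogonal conjugation. For an invariant distribution $\nu$, let $\nu(V,\cdot)$ be the law of $V^{1/2}SV^{1/2}$ with $S\sim\nu$. Applying two such kernels $\nu,\nu'$ in turn gives the kernel of $\nu*\nu'$, the law of $S^{1/2}S'S^{1/2}$ for independent $S\sim\nu$ and $S'\sim\nu'$. This convolution is commutative, since interchanging $S$ and $S'$ does not alter the eigenvalues.

Densities on $\Pp$ refer to the measure $dT$ that is preserved by inversion and by all maps $T\mapsto ATA^\top$ with $|\det A|=1$. We scale it to have Lebesgue density one at $H=0$ in the chart $T=e^H$. Here and below, $H$ ranges over the symmetric matrices with trace zero, a space of dimension $d=p(p+1)/2-1$.

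The first lemma rests on the classical fact that, in a transformation model, the conditional density of the maximum likelihood estimator is the normalized likelihood \citep{BN}. We include the short argument.

\begin{lemma}\label{lem:tyler}
There are numbers $\epsilon_m\to0$ and, for all large $m$, invariant densities $q_m$ with
\begin{equation}\label{eq:q}
 e^{-(1+\epsilon_m)mh(T)}\le q_m(T)/q_m(I)\le e^{-(1-\epsilon_m)mh(T)},\qquad T\in\Pp,
\end{equation}
such that $q_m(V,\cdot)$ can be sampled from spatial signs without knowing $V$. The number of signs used has mean $m+o(m)$ and a law that does not depend on $F$.
\end{lemma}

\begin{proof}
Let $\hat V\in\Pp$ be Tyler's estimator from signs $s_1,\ldots,s_m$. It is defined by $\sum_ia_ia_i^\top=(m/p)I$, where $a_i=s(\hat V^{-1/2}s_i)$. For large $m$ it exists uniquely with probability one, and it is affine equivariant and strongly consistent \citep{Tyler87a,Tyler87b}. Put
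\[
 \hat h(T)=\frac{p}{2m}\sum_i\log(a_i^\top Ta_i),\qquad \Delta_m=\sup_{T\ne I}|\hat h(T)/h(T)-1|.
\]
A linear transformation of the data changes the $a_i$ by a common orthogonal matrix, and so leaves $\Delta_m$ unchanged.

We claim that $\Delta_m\to0$ almost surely. By consistency, the empirical law of the $a_i$ converges weakly to the uniform law. Hence $\hat h(e^H)\to h(e^H)$ together with two derivatives, locally uniformly in $H$. Both functions and their gradients vanish at $H=0$, and $h(e^H)/|H|^2$ is bounded away from zero on bounded sets. So $\hat h/h\to1$ uniformly on bounded sets. Next, let the largest eigenvalue of $H$ be one, which confines $H$ to a compact set. The function $t\mapsto\hat h(e^{tH})$ is convex and vanishes at zero. For $t\ge t_0>0$ we thus have
\[
 \frac t{t_0}\hat h(e^{t_0H})\le\hat h(e^{tH})\le\frac{pt}2,\qquad
 \frac p2(t+E\log U_1^2)\le h(e^{tH})\le\frac{pt}2.
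\]
Taking $t_0$ large proves the claim.

Choose $\epsilon_m\to0$ such that $\mathcal A=\{\Delta_m\le\epsilon_m\}$ has probability tending to one. Draw batches of $m$ signs until $\mathcal A$ occurs, and return $\hat V$ of the last batch. By equivariance, its law is $q_m(V,\cdot)$ for an invariant distribution $q_m$.

The density of the signs relative to the uniform law is $\mathcal L(V)=\prod_i(s_i^\top V^{-1}s_i)^{-p/2}$. It equals $\mathcal L(\hat V)e^{-m\hat h(T)}$ with $T=\hat V^{1/2}V^{-1}\hat V^{1/2}$. Let $u\ge0$ be an invariant function and $w$ an invariant probability density. Then $\int w(V^{1/2}SV^{1/2})\,dV=\int w(S^{1/2}VS^{1/2})\,dV=1$ for all $S\in\Pp$, whence
\begin{align*}
 E_I\{\one_{\mathcal A}u(\hat V)\}
 &=\int E_V\{\one_{\mathcal A}\,u(V^{-1/2}\hat VV^{-1/2})\,w(\hat V)\}\,dV\\
 &=\int u(T)\,E_I\{\one_{\mathcal A}\,w(\hat V)\mathcal L(\hat V)e^{-m\hat h(T)}\}\,dT.
\end{align*}
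The last expectation is invariant in $T$, so it is proportional to a density of $q_m$. The definition of $\mathcal A$ now gives (\ref{eq:q}).
\end{proof}

For $n\ge p$, let $f_n$ be the law of a standard Wishart matrix with $n$ degrees of freedom, rescaled to determinant one. Its density is proportional to $e^{-ng}$. Fix an integer $L\ge4p$. Let $W_1,W_2$ be independent standard Wishart matrices with $n$ and $(L-1)n$ degrees of freedom, and $W=W_1+W_2$. Then $B=W^{-1/2}W_1W^{-1/2}$ is independent of $W$ and has Lebesgue density proportional to
\[
 (\det B)^{(n-p-1)/2}\det(I-B)^k,\qquad 0<B<I,\qquad k=\{(L-1)n-p-1\}/2;
\]
see \citet[Section 3.3]{Muirhead}. If $b_n$ denotes the law of $B$ rescaled to determinant one, it follows that
\begin{equation}\label{eq:thin}
 f_n=f_{Ln}*b_n.
\end{equation}

\begin{lemma}\label{lem:dom}
Let $\theta>\rho_p(1+8p/L)$, $0<\alpha<1$ and $m=\lceil\theta n\rceil$. For all large $n$ there are invariant distributions $\kappa_n,\nu_n$ with
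\[
 b_n=(1-\alpha)\,q_m*\kappa_n+\alpha\,\nu_n.
\]
\end{lemma}

\begin{proof}
Write $B=xpT/\tr T$ with $0<x<1$, and integrate out $x$. This gives
\[
 \frac{b_n(T)}{b_n(I)}=e^{-ng(T)}\,E\prod_j(1-\tau e_j)_+^k,\qquad
 \tau=\frac{\xi}{1-\xi},\quad \xi\sim\mathrm{Beta}(np/2,\,kp+1).
\]
The product is at most one, since $\sum_je_j=0$. Moreover, $\tau\to1/(L-1)$ in probability. If $\tau\le2/L$, then $|\tau e_j|\le1/2$, and by (\ref{eq:g}) the product is at least $\exp(-k\tau^2\sum_je_j^2)\ge\exp(-8png/L)$. Fix $\theta'$ with $1+8p/L<\theta'<\theta/\rho_p$. Using also (\ref{eq:q}) and $h\ge g/\rho_p$, we obtain for large $n$
\begin{equation}\label{eq:tails}
 \tfrac12e^{-(1+8p/L)ng}\le\frac{b_n}{b_n(I)}\le e^{-ng},\qquad \frac{q_m}{q_m(I)}\le e^{-\theta'ng}.
\end{equation}

Let $\gamma_a$ be the normal density proportional to $\exp(-a|H|^2/4)$. Put $a_1=\theta p/(p+2)$ and $a_2=L/(L-1)$, so that $a_1\ge\theta/\rho_p>a_2$. At $T=e^{H/\sqrt n}$ we have $n\sum_je_j^2\to|H|^2$. By (\ref{eq:taylor}), the ratios $q_m(T)/q_m(I)$ and $b_n(T)/b_n(I)$ therefore tend to $\exp(-a_1|H|^2/4)$ and $\exp(-a_2|H|^2/4)$. Both are dominated by $e^{-ng}$, and $e^{-pg}$ is integrable. Laplace's method yields, locally uniformly in $H$,
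\begin{equation}\label{eq:local}
 n^{-d/2}q_m(e^{H/\sqrt n})\to\gamma_{a_1}(H),\qquad n^{-d/2}b_n(e^{H/\sqrt n})\to\gamma_{a_2}(H).
\end{equation}

Define $a_3$ by $1/a_3=1/a_2-1/a_1$. Let $H'$ have density $\gamma_{a_3}$ conditioned on a ball $|H'|\le K$ of probability at least $1-\alpha/2$, and let $\kappa_n$ be the law of $S=e^{H'/\sqrt n}$. The density of $q_m*\kappa_n$ at $T$ is $E\,q_m(S^{-1/2}TS^{-1/2})$. It suffices to show that $(1-\alpha)\,q_m*\kappa_n\le b_n$ everywhere.

By Jensen's inequality, $\tr(TS^{-1})/\tr T\ge\exp\{-\tr(TH')/(\sqrt n\tr T)\}$. As $\tr H'=0$, it follows from (\ref{eq:g}) that
\[
 ng(S^{-1/2}TS^{-1/2})\ge ng(T)-K\sqrt{p\,ng(T)}.
\]
Together with (\ref{eq:tails}) and (\ref{eq:local}), this gives
\[
 \frac{q_m*\kappa_n}{b_n}\le C\exp\big\{-(\theta'-1-8p/L)ng+\theta'K\sqrt{p\,ng}\big\}.
\]
The right-hand side is at most one where $ng$ exceeds a constant independent of $n$. The remaining $T$ are of the form $e^{H/\sqrt n}$ with $H$ in a fixed bounded set. There $\sqrt n\log(S^{-1/2}TS^{-1/2})\to H-H'$ uniformly. By (\ref{eq:local}), the ratio then converges uniformly to $E\gamma_{a_1}(H-H')/\gamma_{a_2}(H)\le1/(1-\alpha/2)$.
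\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Take $L,\theta,\alpha$ as above with $\alpha L<1$, and let $n$ be large. By (\ref{eq:thin}), Lemma~\ref{lem:dom} and commutativity,
\[
 f_n=(1-\alpha)\,q_{\lceil\theta n\rceil}*\kappa_n*f_{Ln}+\alpha\,f_{Ln}*\nu_n.
\]
Put $n_l=L^ln$ and iterate. The remainder after $l$ steps has mass $\alpha^l$, so
\begin{equation}\label{eq:series}
 f_n=\sum_{l=0}^\infty(1-\alpha)\alpha^l\,q_{\lceil\theta n_l\rceil}*\pi_l,\qquad
 \pi_l=\kappa_{n_l}*f_{n_{l+1}}*\nu_{n_{l-1}}*\cdots*\nu_{n_0},
\end{equation}
with no $\nu$-factors for $l=0$. The distributions $\pi_l$ do not depend on $F$.

The rule draws $l$ with probability $(1-\alpha)\alpha^l$, samples $q_{\lceil\theta n_l\rceil}(V,\cdot)$ by Lemma~\ref{lem:tyler}, and applies the kernel of $\pi_l$. By (\ref{eq:series}), the result $T$ is distributed as $\Z^\top\Z$ rescaled to determinant one. The rule returns $\Y=OT^{1/2}$, where $O$ is an independent uniform $n\times p$ matrix with orthonormal columns. It is exact, because $\Z$ has the law of $O(\Z^\top\Z)^{1/2}$.

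The law of $N$ is free of $F$, and $E(N)\le\{1+o(1)\}\theta n/(1-\alpha L)$. Choosing first $L$ large, then $\theta$, and then $\alpha$ small, we can bring $\theta/(1-\alpha L)$ arbitrarily close to $\rho_p$. A diagonal argument gives rules with $\limsup E(N)/n\le\rho_p$, and Theorem~\ref{th:converse}(b) gives the matching lower limit. For small $n$, generate a larger sample and keep $n$ rows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
(a) Suppose that an exact rule uses at most $m$ observations. Consider the Cauchy densities
\[
 k_z(x)=c\,(1+zx_1^2+x_2^2/z+x_3^2+\ldots+x_p^2)^{-(p+1)/2},\qquad z>0.
\]
Let $B=|y_1|^2/(|y_1|^2+|y_2|^2)$, where $y_1,y_2$ are the first two columns of $\Y$. By exactness, $B$ has density $w(b)\{zb+(1-b)/z\}^{-n}$, with $w$ the $\mathrm{Beta}(n/2,n/2)$ density. For every measurable complex function $u$ with $|u|\le1$ we thus have
\[
 \int E\{u(B)\mid x^{(1)},\ldots,x^{(m)}\}\prod_{i=1}^mk_z(x^{(i)})\,dx^{(i)}
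 =\int_0^1\frac{u(b)w(b)\,db}{\{zb+(1-b)/z\}^n}.
\]
Both sides are holomorphic on $\operatorname{Re}z>0$, so the identity extends to this half-plane. Take $|z|=1$ and $\operatorname{Re}z=\epsilon\le1/2$. The denominator on the right has modulus at most $(2\epsilon)^n$ for $|2b-1|\le\epsilon$. A suitable $u$ therefore makes the right-hand side at least $c\epsilon^{1-n}$. The modulus of the left-hand side is at most $(\int|k_z|)^m$. Integrating out $x_3,\ldots,x_p$ and using polar coordinates, we find
\begin{align*}
 \int|k_z|&\le C\int_{\R^2}\frac{dx_1dx_2}{\{1+\epsilon(x_1^2+x_2^2)+|x_1^2-x_2^2|\}^{3/2}}\\
 &=C\int_0^{2\pi}\frac{d\vartheta}{\epsilon+|\cos2\vartheta|}\le C\log(1/\epsilon).
\end{align*}
For $n\ge2$, this is a contradiction as $\epsilon\to0$.

(b) We use the information bound of sequential analysis \citep{Wald}. For $T\in\Pp$ and $\nu>0$, let $F_{\nu,T}$ have density proportional to $(1+x^\top Tx)^{-(p+\nu)/2}$. Then
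\[
 \mathrm{KL}(F_{\nu,I},F_{\nu,T})=\frac{p+\nu}2E\log\frac{1+R^2U^\top TU}{1+R^2},\qquad R^2\sim\chi^2_p/\chi^2_\nu,
\]
which tends to $h(T)$ as $\nu\to0$ by bounded convergence. By Wald's identity, the divergence between the stopped samples is this number times the mean of $N$ under $F_{\nu,I}$, if that mean is finite. It is at least the divergence between the two laws of $s(\Y)$. By exactness, these are the uniform law and the law with density $\{\tr(yTy^\top)\}^{-np/2}$ relative to it. Hence, with $W$ standard Wishart with $n$ degrees of freedom,
\[
 h(T)\sup_FE_F(N)\ge\frac{np}2E\log\frac{\tr(TW)}{\tr W}=ng(T)+o(n).
\]
Since $T\ne I$ is arbitrary, the assertion follows.
\end{proof}

Theorem~\ref{th:approx}(a) rests on the following central limit theorem in total variation. Its proof combines Lindeberg's replacement method with the second moment method for mixtures \citep{IS}. Random rotations were used to transform data in a different problem by \citet{BB}.

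\begin{lemma}\label{lem:clt}
Let $0<\beta\le m^{-1/4}/8$ and $\kappa=1+p\beta^2$. There is a random $n\times m$ matrix $\mathbb K$, with a law depending only on $m,n,p,\beta$, that has the following property. Let $B$ be non-negative definite with trace one and $\tau=|B-I/p|\le\beta$. Let $\mathbb U$ be independent of $\mathbb K$, with $m$ independent rows distributed as $U/(pU^\top BU)^{1/2}$. Then the total variation distance between $\mathbb K\mathbb U$ and a standard normal $n\times p$ matrix is at most
\[
 C\big(\sqrt n\,\tau+\sqrt{np}\,\beta^2+\sqrt{\kappa n/m}\big).
\]
\end{lemma}

\begin{proof}
We may assume that $\kappa n/m$ is below a small absolute constant. Put $\Lambda=m^{1/4}$, $D=(B-I/p)/\beta$ and $\zeta(z)=pz^\top Dz/|z|^2$. Let $J$ have density proportional to $(1+|x|)^{-4}$ on $[-\Lambda,\Lambda]$. Multiply each row of $\mathbb U$ by an independent copy of $(\chi_p^2e^{\beta J})^{1/2}$, with $\chi^2_p$ and $J$ independent. The rows then have the law of $e^{\beta J/2}\{1+\beta\zeta(Z)\}^{-1/2}Z$.

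Let $\bar\zeta$ be $\zeta$ clipped to $[-\Lambda/4,\Lambda/4]$. By (\ref{eq:qf}), replacing $\zeta$ by $\bar\zeta$ in all rows costs at most $Cm\Lambda^{-6}=Cm^{-1/2}$ in total variation. We may therefore assume that the rows are copies of
\[
 Y=\sqrt{1+t}\,Z,\qquad t=e^{\beta\ell}-1,\qquad \ell=J-\beta^{-1}\log\{1+\beta\bar\zeta(Z)\}.
\]
Here $|\ell-J|\le\min(2|\zeta|,\Lambda/2)$, $|t|\le2\beta|\ell|\le3\beta\Lambda$ and $|t|\le1/4$. The conditional density $w_\ell(z)$ of $\ell$ given $Z=z$ satisfies
\begin{equation}\label{eq:w}
 w_\ell\le C\frac{(1+|\zeta|)^4}{(1+|\ell|)^4}\ \text{ for all }\ell,\qquad
 w_\ell\ge\frac{c}{(1+|\zeta|)^4}\ \text{ for }0\le\ell\le\tfrac12.
\end{equation}
Let $\varphi_\Sigma$ be the $N_p(0,\Sigma)$ density, and $\varphi=\varphi_I$.

\emph{Step 1: a normal component of $Y$.} Put $D_1=D/2$, $D_2=-D/2$, $D_3=-I/(2\sqrt p)$ and $\Sigma_k=(I+D_k)^{-1}$. Since $\det(I+D_k)\le e^{\tr D_k}$,
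\[
 \min_k\frac{\varphi_{\Sigma_k}(z)}{\varphi(z)}
 \le\min\big\{e^{-|z^\top Dz|/4},\,e^{(|z|^2-p)/(4\sqrt p)}\big\}\le\frac C{(1+|\zeta(z)|)^4}.
\]
For the last step, use $|\zeta|\le2|z^\top Dz|$ if $|z|^2\ge p/2$, and $|\zeta|\le p$ otherwise.

Let $\nu=\min_k\varphi_{\Sigma_k-I/2}$. The ordinary convolution of $\nu$ with $\varphi_{I/2}$ is at most $\min_k\varphi_{\Sigma_k}$, hence at most $Cw_\ell\varphi$ for $0\le\ell\le1/2$. The matrices $\Sigma_k-I/2$ have eigenvalues in $[1/6,3/2]$ and Frobenius distance at most one from $I/2$. So the three functions $\log(\varphi_{\Sigma_k-I/2}/\varphi_{I/2})$ have bounded means and variances under $\varphi_{I/2}$, and Jensen's inequality gives $\int\nu\ge c$. As $t\ge0$ for $\ell\ge0$, the law of $Y$ thus dominates a measure of mass $c_1$ that is a convolution with $\varphi_{I/2}$, where $c_1>0$ is absolute. We can consequently write
\begin{equation}\label{eq:split}
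 Y=Y'+\chi\,G/\sqrt2,
\end{equation}
where $\chi$ is Bernoulli with mean $c_1$, and $G$ is standard normal and independent of $(Y',\chi)$.

\emph{Step 2: the Hermite expansion of $Y$.} Let $f\varphi$ be the density of $Y$. Then $f=\int f^\ell\,d\ell$, where $f^\ell\varphi$ is the image of $w_\ell\varphi$ under $z\mapsto\sqrt{1+t}\,z$. Denote by $f_k$ and $f^\ell_k$ the Hermite components of degree $k$ in $L^2(\varphi)$. They vanish for odd $k$, by symmetry.

Let $0\le\varrho\le1$ and $\sigma=1+\varrho t$. The kernel $y\mapsto\sqrt\varrho\,y+\sqrt{1-\varrho}\,G$ multiplies the $k$th component by $\varrho^{k/2}$. It maps $f^\ell\varphi$ to $\varphi_{\sigma I}$ times a conditional expectation of $w_\ell(Z)$. By the Cauchy--Schwarz and Jensen inequalities,
\[
 \sum_k\varrho^k\|f^\ell_k\|_2^2\le\Big(\int\frac{\varphi_{\sigma I}^3}{\varphi^2}\Big)^{1/2}\|w_\ell\|_4^2
 =\frac{\|w_\ell\|_4^2}{\{\sigma^2(3-2\sigma)\}^{p/4}}\le e^{p\varrho^2t^2}\|w_\ell\|_4^2.
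\]
Applying this at $\max\{\varrho,(1+pt^2)^{-1/2}\}$ in place of $\varrho$ gives
\[
 \sum_{k\ge4}\varrho^k\|f^\ell_k\|_2^2\le\varrho^4(1+pt^2)^2e^{1+p\varrho^2t^2}\|w_\ell\|_4^2.
\]
By (\ref{eq:qf}) and (\ref{eq:w}), $\int(1+pt^2)\|w_\ell\|_4\,d\ell\le C\kappa$. Put $b=\|f_2\|_2$. Minkowski's inequality now yields, for $|\varrho|\le1$,
\begin{equation}\label{eq:Psi}
 \Psi(\varrho):=\sum_{k\ge1}\varrho^k\|f_k\|_2^2\le b^2\varrho^2+C\kappa^2\varrho^4\exp(9\kappa\sqrt m\,\varrho^2).
\end{equation}

To bound $b$, note that $E(t\mid Z)=Ee^{\beta J}/(1+\beta\bar\zeta)-1$. By (\ref{eq:qf}), its variance is at most $C\tau^2$. Since $EJ=0$, $EJ^2\le C$ and $|E\bar\zeta|\le C\Lambda^{-2}$, its mean is at most $C(\beta^2+\beta m^{-1/2})$ in modulus. Bessel's inequality gives
\begin{equation}\label{eq:b}
 \sqrt2\,b=|E(tZZ^\top)|\le|E\{t(ZZ^\top-I)\}|+\sqrt p\,|Et|\le C\big(\tau+\sqrt p\,\beta^2+\sqrt{\kappa/m}\big).
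\end{equation}

\emph{Step 3: mixing the rows.} Put $n_l=\lceil4^{-l}n\rceil$, and let $l_0$ be the first index with $n_l=1$. We run through the stages $l=l_0,l_0-1,\ldots,0$. At stage $l$, stack the $n_{l+1}$ rows produced by the previous stage (none if $l=l_0$) on top of $\lfloor2^{-l-1}m\rfloor$ unused copies of $Y$. Let $M$ be the total number of rows. Multiply from the left by $O^\top$, where $O$ is an independent uniform $M\times n_l$ matrix with orthonormal columns. Together with the initial rescaling, this defines $\mathbb K$. Since $4^{l_0}<4n$ and $n/m$ is small,
\[
 n_l\le5\cdot4^{-l}n,\qquad 2^{-l-2}m\le M\le2^{-l}m.
\]
By the triangle inequality and (\ref{eq:b}), it suffices to prove the following claim: if the inherited rows are independent standard normal, the output of stage $l$ is within
\begin{equation}\label{eq:stage}
 C2^{-l}(b\sqrt n+\kappa n/m)
\end{equation}
of a standard normal matrix.

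\emph{Step 4: proof of the claim.} We replace the copies of $Y$ by standard normal rows from the top down. At the end, the output is standard normal. Consider the replacement of row $j$, and note that $j\ge n_l/4$. The rows $i<j$ are normal, and we represent the rows $i>j$ by (\ref{eq:split}). With $o_i^\top$ the rows of $O$, put
\[
 \Sigma=\sum_{i\le j}o_io_i^\top,\qquad \Gamma=\Sigma+\frac12\sum_{i>j}\chi_io_io_i^\top,\qquad \omega=\|\Sigma\|\,|o_j|^2/j.
\]

We need two standard estimates. First, $x^\top Oy$ is a coordinate of a uniform unit vector in $\R^M$ for unit vectors $x,y$. A net argument \citep[Section 4.4]{Vershynin} shows that the spectral norm of any fixed block of $i$ rows of $O$ has $L^q$ norm at most $C_q\{(i+n_l)/M\}^{1/2}$. Hence
\begin{equation}\label{eq:omega}
 \|\omega\|_q\le C_qn_l/M^2\le C_qn/m^2.
\end{equation}
Second, $\Gamma\ge c_2I$ with probability at least $1-Ce^{-cM}$, for an absolute $c_2>0$. Indeed, with such probability $2\Gamma$ dominates a sum of at least $c_1M/2$ terms $o_io_i^\top$, chosen independently of $O$. Now write $O=\G(\G^\top\G)^{-1/2}$ with $\G$ standard normal, and recall that $n_l/M$ is small. The estimate follows because, for $i\ge n_l$, the singular values of an $i\times n_l$ standard normal matrix differ from $\sqrt i$ by at most $\sqrt{n_l}+x$ with probability at least $1-2e^{-x^2/2}$ \citep{DS}.

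Let $\mathcal G$ be the event that $\Gamma\ge c_2I$ and $36\kappa\sqrt m\,\omega\le c_2^2$. By (\ref{eq:omega}) with $q=4$, its complement has probability at most $C(m^{-2}+e^{-cM})$.

Without changing the law of $O$, we may write its first $j$ rows as $HA$, where $H$ is uniform on the $j\times j$ orthogonal matrices and independent of everything else. Then $\Sigma=A^\top A$ and $o_j=A^\top u$, with $u$ uniform on the unit sphere of $\R^j$. Condition on $A$ and on $(o_i,Y_i',\chi_i)_{i>j}$, suppose that $\Gamma\ge c_2I$, and put $v=\Gamma^{-1/2}o_j$, so that $|v|\le1$. Subtract $\sum_{i>j}o_iY_i'^\top$ from the output and multiply by $\Gamma^{-1/2}$. This transformation does not depend on $u$. Given $u$, the result before the replacement has the law of $vY^\top+(I-vv^\top)^{1/2}\G'$, with $\G'$ standard normal. After the replacement it is standard normal. The ratio of the two densities is
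\[
 L_v(x)=\sum_k|v|^kf_k(x^\top v/|v|),\qquad x\in\R^{n_l\times p}.
\]
By the orthogonality relations for Hermite polynomials of correlated normal vectors, $L_v-1$ and $L_{v'}-1$ have inner product $\Psi(v^\top v')$ under the standard normal law.

We average over $u$ before taking the norm. With primes denoting an independent copy of $u$, the conditional total variation distance is at most
\[
 P_u(\mathcal G^c)+\|E_u\one_{\mathcal G}(L_v-1)\|_2\le P_u(\mathcal G^c)+\{E_{u,u'}\one_{\mathcal G}\Psi(v^\top v')\}^{1/2},
\]
where we used $\Psi\ge0$. Given $u$, the even moments of $v^\top v'=u'^\top A\Gamma^{-1}o_j$ are at most those of $N(0,\omega/c_2^2)$. On $\mathcal G$, (\ref{eq:Psi}) therefore gives $E_{u'}\Psi(v^\top v')\le C(b^2\omega+\kappa^2\omega^2)$. Taking expectations and using (\ref{eq:omega}), we see that one replacement costs at most
\[
 C(b\sqrt n/m+\kappa n/m^2+e^{-cM}).
\]
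There are at most $M\le2^{-l}m$ replacements, and $Me^{-cM}\le Cn_l/M\le C2^{-l}n/m$. This proves (\ref{eq:stage}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:approx}(a)]
We may assume that $\varepsilon$ is small, and hence that $m$ is large. If $r\ge m$, note that $s(X)$ has the law of $V_0^{1/2}U/(U^\top V_0U)^{1/2}$. Multiply the matrix of signs by $\mathbb K$, and apply Lemma~\ref{lem:clt} with $B=V_0$ and $\beta=r^{-1/2}$. Each of the three terms in the bound is at most $\varepsilon$.

If $r<m$, then $\varepsilon^2=n/m+np/m^2$. At the price of changing $C$, we may use $2m$ signs. Let $k=\min(p,\lfloor c_0m\rfloor)$ with $c_0$ a small absolute constant. Compute Tyler's estimator $\hat V$ from the first $k$ coordinates of the first $m$ signs, and extend $\hat V^{-1}$ by zeros to a $p\times p$ matrix $\Omega$. Rescale each remaining sign to $X/(X^\top\Omega X)^{1/2}$. Given $\Omega$, and up to a common factor, these vectors are independent copies of $V^{1/2}U/(U^\top BU)^{1/2}$, where $B=V^{1/2}\Omega V^{1/2}/\tr(\Omega V)$. The nonzero eigenvalues of $B$ are proportional to those of $\hat V^{-1}V_{[k]}$, with $V_{[k]}$ the leading $k\times k$ block of $V$.

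By Theorem 1.1 of \citet{LR}, for $C\sqrt{k/m}\le x\le c$, the latter eigenvalues lie in $[1-x,1+x]$ after a common rescaling, with probability at least $1-e^{-cmx^2}$. On this event,
\[
 \tau^2=\tr B^2-1/p\le1/k-1/p+Cx^2/k\le C/m+Cx^2/k.
\]
Thus $P(\tau^2>C_1y/m)\le e^{-cky}$ for $C\le y\le cm/k$, with $C_1$ absolute. Take $y_0=C_2(1+k^{-1}\log m)$ with $C_2$ large; this is in the stated range if $c_0$ is small and $m$ is large. Put $\beta^2=C_1y_0/m$. Then $P(\tau>\beta)\le1/m$, and integrating the tail gives $E(\tau\one_{\{\tau\le\beta\}})\le Cm^{-1/2}$.

Furthermore, $\beta^2\le C(1+p^{-1}\log m)/m$. Hence $\beta\le m^{-1/4}/8$, $\kappa\le C(1+p/m)$ and $\sqrt{np}\,\beta^2\le C\varepsilon$. Apply Lemma~\ref{lem:clt} conditionally on $\Omega$ and average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:approx}(b)]
Passing to subsequences, we may assume that $n/m$ tends to infinity or is bounded.

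Suppose that $n/m\to\infty$. Cauchy observations can be generated from normal ones with the same shape, so we may give the rule normal data. Let $V_\theta$ be the identity with the entries $(1,2)$ and $(2,1)$ changed to $\theta$. Then $r(V_\theta)\ge p/2$. Fix $J$ equally spaced values $\theta_j$ spanning $[0,1/(2\sqrt m)]$. Let $\mathcal A_j$ be the event that the uncentered correlation of the first two columns is closer to $\theta_j$ than to the other values. For $n$ normal observations with shape $V_{\theta_j}$, its probability tends to one. For the output of the rule, $P_0(\mathcal A_j)\le1/J$ for some $j$. The likelihood ratio of the data has second moment $(1-\theta_j^2)^{-m}\le2$ under $P_0$, so $P_{\theta_j}(\mathcal A_j)\le\sqrt{2/J}$. As $J$ is arbitrary, the maximal error tends to one.

Now let $n/m$ be bounded. Choose integers $k$ with $k/\max(m,r)\to\infty$ and $np/(mk)\to\infty$. Then $p/k\to\infty$. Put $p'=p-k$. Let $H=[H_1,H_2]$ be a uniform $p\times p$ orthogonal matrix, split after $k$ columns, and
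\[
 V=H_1H_1^\top+\eta^2H_2H_2^\top,\qquad 0<\eta\le1,
\]
so that $r(V)\ge k\ge r$. The Cauchy data matrix is $\X=D[\G_1,\eta\G_2]H^\top$, where $[\G_1,\G_2]$ is standard normal, $D=\diag(d_i)$, and $d_i^{-2}\sim\chi^2_1$, all independent. We bound the error from below by averaging over $H$ and letting $\eta\to0$, with the rule and the dimensions fixed.

We use a sphericity statistic of the kind studied by \citet{CZZ}. Write $\Gamma^\circ=\Gamma-(\tr\Gamma/n)I$ for $n\times n$ matrices. For a nonzero $n\times p'$ matrix $W$ with columns $y_i$, put
\[
 Q(W)=\frac{n}{p'-1}\sum_{i\ne j}\tr\{(y_iy_i^\top)^\circ(y_jy_j^\top)^\circ\}\Big/\big(|W|^2/p'\big)^2.
\]
Let the columns be independent $N_n(0,\Gamma)$, and $\gamma=n|\Gamma^\circ|^2/(\tr\Gamma)^2$. By scale invariance take $\tr\Gamma=1$, so that $|\Gamma|^2=(1+\gamma)/n$. The denominator tends to one in probability. The two Hoeffding components of the kernel have variances at most $2|\Gamma|^2|\Gamma^\circ|^2$ and $4|\Gamma|^4$. The numerator therefore has mean $p'\gamma$ and variance at most $C(1+\gamma)(p'\gamma+1+\gamma)$. So $Q$ is bounded in probability if $\gamma=0$, and tends to infinity in probability if $p'\gamma\to\infty$.

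Put $W_1=\Y H_1$ and $W_2=\Y H_2/\eta$. For fixed $x$, consider the scale invariant event
\[
 \mathcal T=\{0<|W_2|\le p|W_1|,\ Q(W_2)\le x\}.
\]
If $\Y$ were a normal sample with covariance $V$, the probability of $\mathcal T$ would be at least $1-C/x^2-o(1)$. It remains to show that, for the rule, $\limsup_{\eta\to0}P(\mathcal T)$ tends to zero along the sequence.

Given $(D,\G_1,\G_2)$, the matrix $\X$ is distributed as $D(\G_1\G_1^\top+\eta^2\G_2\G_2^\top)^{1/2}$ times a uniform matrix with orthonormal rows. Since $k\ge m$, the matrix $\G_1\G_1^\top$ has a density, and translation is continuous in $L^1$. Hence the law of $(D,\G_2,\X,\Y)$ converges in total variation, as $\eta\to0$, to its law at $\eta=0$. Decompose $\Y=K\X+\Y^\perp$, with the rows of $\Y^\perp$ orthogonal to those of $\X$.

Choose a unit vector $e$ with $\G_2e=0$, as a function of $\G_2$. Given $(D,\G_1,\G_2,\X,\Y)$, the vector $H_2e$ is uniform among the unit vectors orthogonal to the rows of $\X$. On $\mathcal T$ we have $|\Y^\perp H_2e|\le\eta|W_2|\le\eta p|\Y|$. It follows that $P(\mathcal T,\,\Y^\perp\ne0)\to0$ as $\eta\to0$. If $\Y^\perp=0$, then $W_2=KD\G_2$. Thus $\limsup_{\eta\to0}P(\mathcal T)$ is at most the probability, at $\eta=0$, that $K\ne0$ and $Q(KD\G_2)\le x$.

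At $\eta=0$, the matrix $\G_2$ is independent of $(K,D)$. So the columns of $KD\G_2$ are conditionally independent $N_n(0,\Gamma)$ with $\Gamma=KD^2K^\top$. Given $(H,\X,\Y)$, Bayes' formula shows that the variables $\xi_i=kd_i^2/(1+|X^{(i)}|^2)$ are independent, each with the law of $k/\chi^2_{k+1}$. Hence $\Gamma=\sum_i\xi_ia_ia_i^\top$ with fixed vectors $a_i$, which are not all zero if $K\ne0$.

Condition further on the event that all $\xi_i$ lie in $[1/2,3/2]$, which has probability $1-O(m/k)$. The $\xi_i$ are then independent with log-concave densities, for $k\ge9$, and with variances at least $c/k$. As $n\ge2$, we have $|(a_ia_i^\top)^\circ|^2\ge|a_i|^4/2$, and so
\[
 E|\Gamma^\circ|^2\ge\frac ck\sum_i|a_i|^4\ge\frac c{mk}\Big(\sum_i|a_i|^2\Big)^2,\qquad \tr\Gamma\le\frac32\sum_i|a_i|^2.
\]
By \citet{CW}, a non-negative quadratic polynomial $f$ of a log-concave random vector satisfies $P(f\le yEf)\le C\sqrt y$ for all $y>0$, provided $Ef>0$. Taking $f=|\Gamma^\circ|^2$ gives $P\{\gamma\le yn/(mk)\}\le C\sqrt y$, uniformly in the $a_i$. Since $np'/(mk)\to\infty$, we conclude that $p'\gamma\to\infty$, and hence $Q\to\infty$, in probability on $\{K\ne0\}$. This is what remained to be shown.
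\end{proof}

\end{document}
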